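\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amsthm,amssymb,a4wide}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal T}
\newcommand{\cH}{\mathcal H}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\dist}{\operatorname{dist}}

\theoremstyle{definition}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{defin}[thm]{Definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}

\begin{document}

\title{The Aronsson equation and local Lipschitz regularity of the minimum time function across the singular set}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider a symmetric control system and a continuous function $U$ that vanishes on a closed target and is a positive supersolution of the Aronsson equation nearby. A theorem of Soravia states that, if $U$ is a $C^1$-supersolution with a suitable decay, then the minimum time function $T$ is locally Lipschitz outside the target and a singular set determined by $U$. We remove the singular set. Under the same decay condition, and for targets without outward corners, $T$ is locally Lipschitz wherever it is finite and positive. For $C^{1,1}$ dynamics, $U$ need only be a viscosity supersolution. For $C^2$ targets, a local form of the hypothesis is also necessary. For an arbitrary closed target, we show that away from the target $T$ inherits the modulus with which $U$ vanishes. We also remove the singular set for a point target, when the vector fields are homogeneous and bracket generating and $U$ is $C^1$ and homogeneous of degree one. Some restriction is unavoidable: a smooth example in $\R^3$ with a point target shows that Soravia's statement is false as written.
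\end{abstract}

\noindent\emph{2020 Mathematics Subject Classification:} Primary 49L20; Secondary 35F21, 35D40, 49N60, 93B05.

\section{Introduction}

The subject of this note is the regularity that a supersolution of the Aronsson equation imposes on a minimum time problem. We are given a closed target $\cT\subset\R^n$ and a control system
\begin{equation}\label{sys}
\dot x_t=f(x_t,a_t),\qquad a_t\in A,
\end{equation}
whose velocity sets $f(x,A)$ are compact, convex and symmetric about the origin. We write $T(x)$ for the least time needed to steer $x$ to $\cT$, and $d(x)$ for the Euclidean distance from $x$ to $\cT$. The Hamiltonian of the system is
$$H(x,p)=\max_{a\in A}\{-f(x,a)\cdot p\},$$
and supersolutions of its Aronsson equation (AE) are the functions satisfying
\begin{equation}\label{ae}
-\nabla\big(H(x,\nabla U(x))\big)\cdot H_p(x,\nabla U(x))\geq0 .
\end{equation}

Soravia \cite{so} proposed to use such functions as control Lyapunov functions. Inequality (\ref{ae}) says that $H(x,\nabla U(x))$ does not decrease along the closed loop dynamics
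\begin{equation}\label{hd}
\dot x_t=-H_p(x_t,\nabla U(x_t)).
\end{equation}
This gives information about initial points outside the singular set $\cH=\{x:H(x,\nabla U(x))=0\}$. His regularity result, \cite[Theorem 4.3]{so}, concerns a nonnegative $C^1$-supersolution vanishing exactly on $\cT$, with the following decay: for each $\eps>0$ there are $c,\delta>0$ such that
\begin{equation}\label{decay}
H(x,\nabla U(x))\geq\eps,\quad 0<d(x)<\delta\qquad\Longrightarrow\qquad U(x)\leq c\,d(x).
\end{equation}
It states that $T$ is then locally Lipschitz in the domain of $U$, outside $\cT\cup\cH$.

We show that the obstruction to Lipschitz continuity is not the singular set, but the corners of the target. Our main result is Theorem \ref{main}, with Corollary \ref{global} as its global form. If (\ref{decay}) holds and the target has no outward corners, then $T$ is locally Lipschitz in the whole of $\{0<T<\infty\}$. This includes points of $\cH$, and points where $U$ is not even defined. Closures of $C^1$ domains and closed unions of balls of arbitrary positive radii are admissible targets. The dynamics need only be $C^1$, no bracket condition is assumed, and all velocities may be tangent to the target at some of its boundary points. If the dynamics is $C^{1,1}$, then $U$ can be a merely continuous viscosity supersolution. The hypotheses are needed only near the endpoints of the optimal trajectories from a given point, and in this form they are necessary and sufficient when the target has a $C^2$ boundary (Proposition \ref{converse}).

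For an arbitrary closed target, and without (\ref{decay}), the same theorem shows that $T$ is continuous in $\{0<T<\infty\}$, and that a bound $U\leq\omega(d)$ gives $T$ the local modulus $\omega$ there, up to constants. We also prove local Lipschitz continuity in all of $\R^n\setminus\{0\}$ when $\cT=\{0\}$, the system is given by homogeneous H\"ormander vector fields, and there is a positive $C^1$ supersolution homogeneous of degree one (Theorem \ref{homog}). This covers both examples of \cite{so}.

No condition on the shape of the target appears in \cite[Theorem 4.3]{so}, but in that generality the statement is false. In Theorem \ref{counter} we construct two $C^\infty$ vector fields in $\R^3$ and a classical supersolution, smooth off the target $\cT=\{0\}$, which satisfy all its hypotheses, although $T$ fails to be Lipschitz along a segment disjoint from $\cT\cup\cH$. In particular our assumption on corners cannot simply be dropped.

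The classical route to Lipschitz continuity of $T$ is Petrov's condition \cite{pe}, a uniform transversality of the dynamics to the target, see \cite{ve,bcd}. More generally, a modulus of continuity that $T$ has at the target propagates to the controllable set, see Bardi, Feleqi and Soravia \cite{bfs}. We propagate the modulus of $U$ instead, which can be much better than that of $T$. Without Petrov's condition, Cannarsa, Marigonda and Nguyen \cite{cmn} and Albano, Cannarsa and Scarinci \cite{acs} related the loss of Lipschitz continuity to singular optimal trajectories. For smooth H\"ormander fields and smooth targets, these are the optimal trajectories that end at characteristic points \cite{acs}; see also Cannarsa and Rifford \cite{cr} for point targets. Known conditions ensuring Lipschitz continuity everywhere off the target concern the structure of the vector fields. Examples are step two for a point target, by Agrachev and Lee \cite{al}, and a symplectic characteristic set, or analytic H\"ormander fields in the plane, by Albano, Basco and Cannarsa \cite{abc}. Here we show that a supersolution of (AE) with the decay (\ref{decay}) forces optimal trajectories to arrive transversally, although they are unrelated to the feedback (\ref{hd}).

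Our tool is an estimate of Harnack and Hopf type. For the infinity Laplacian such estimates go back to Lindqvist and Manfredi \cite{lm}, and follow from the comparison with cones of Crandall, Evans and Gariepy \cite{ceg}. Comparison with value functions was used for coercive $x$-dependent Hamiltonians by Yu \cite{yu}. We include a proof of the version that we need.

The paper is organized in four further sections. Section 2 contains the assumptions and a motivating example. Section 3 bounds a supersolution from below along arbitrary trajectories. Section 4 proves the main theorem and its converse. Section 5 deals with point targets, and contains the homogeneous case and the counterexample.

\section{The control system and its Lyapunov functions}

The following assumptions hold throughout. The set $A$ is a compact metric space. The map $f:\R^n\times A\to\R^n$ and its derivative $D_xf$ are continuous. The sets $f(x,A)$ are convex and $f(x,A)=-f(x,A)$. Trajectories issuing from a bounded set remain in a bounded set on bounded time intervals, as happens if $f$ is uniformly Lipschitz in $x$. Finally, as in \cite{so}, $H$ is of class $C^1$ on $\{H>0\}$. Note that $H(x,\cdot)$ is even and positively homogeneous of degree one, and that
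\begin{equation}\label{env}
-f(x,a)\cdot p=H(x,p)>0\quad\Longrightarrow\quad H_p(x,p)=-f(x,a),\quad H_x(x,p)=-{}^tD_xf(x,a)\,p .
\end{equation}
The model case is
\begin{equation}\label{sigma}
f(x,a)=\sigma(x)a,\qquad A=\{a\in\R^m:|a|\leq1\},\qquad H(x,p)=|{}^t\sigma(x)p| .
\end{equation}

Let $\cB(x,t)$ be the set of points reachable from $x$ in time $t$. Trajectories can be stopped and reversed. Thus $\cB(x,t)$ increases with $t$, and $y\in\cB(x,t)$ if and only if $x\in\cB(y,t)$. By Filippov's theorem $\cB$ has compact values and closed graph. Hence $T$ is lower semicontinuous, and each point of $\cR=\{T<\infty\}$ has an optimal trajectory. Moreover $T(x)\leq t+T(y)$ for $y\in\cB(x,t)$. For $x\in\cR$, the compact set
$$\Pi(x)=\cB(x,T(x))\cap\cT$$
consists of the endpoints of the optimal trajectories from $x$.

An \emph{adjoint arc} along a trajectory is a solution of $\dot p_t=-{}^tD_xf(x_t,a_t)p_t$. We write $p\in D^-u(x)$ if $u(z)\geq u(x)+p\cdot(z-x)+o(|z-x|)$ as $z\to x$. We use three standard results.
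\begin{itemize}
\item[(P1)] (Maximum principle, \cite{vi}.) Let $g$ be $C^1$. Suppose that a trajectory on $[0,\bar t]$, $\bar t>0$, locally minimizes $t+g(x_t)$, with fixed initial point and free final time and state. Then the adjoint arc with $p_{\bar t}=\nabla g(x_{\bar t})$ satisfies $-f(x_t,a_t)\cdot p_t=H(x_t,p_t)=1$ a.e.
\item[(P2)] (Suboptimality principle, \cite[Chapter III]{bcd}, \cite{soopt}.) If $u$ is a continuous viscosity subsolution of $H(x,\nabla u)=\eps$ in an open set $O$, then $u(x_s)\leq u(x_t)+\eps(t-s)$ for every trajectory that lies in $O$ during $[s,t]$.
\item[(P3)] (\cite[Theorem 1.7.3]{clsw}.) A real valued lower semicontinuous function $u$ on an open ball is $K$-Lipschitz if $|p|\leq K$ for every $x$ in the ball and every $p\in D^-u(x)$.
\end{itemize}

\begin{defin}
Let $D\subset\R^n$ be open. We call $U\in C(D)$ a \emph{supersolution} of (AE) in $D$ in either of the following cases.
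\begin{itemize}
\item[(S1)] $U\in C^1(D)$, and from each point where $V(x)=H(x,\nabla U(x))$ is positive there starts a local solution of (\ref{hd}) along which $V$ is nondecreasing.
\item[(S2)] $D_xf$ is locally Lipschitz in $x$, uniformly in $a$, and $U$ is a viscosity supersolution. That is, $\varphi\in C^2$ satisfies (\ref{ae}) at each local minimum point $x$ of $U-\varphi$ with $H(x,\nabla\varphi(x))>0$.
\end{itemize}
\end{defin}

Classical supersolutions satisfy (S1), and so do the $C^1$-supersolutions of \cite{so}, by \cite[Corollary 3.5]{so}.

\begin{defin}
Let $\Omega\subset\R^n$ be open. An \emph{(AE)-Lyapunov function} in $\Omega$ is a function $U\in C(\Omega)$ that vanishes on $\Omega\cap\cT$ and is a positive supersolution of (AE) in $\Omega\setminus\cT$. It satisfies the \emph{decay condition} if for each $\eps>0$ there are $c,\delta>0$ such that, in the viscosity sense,
\begin{equation}\label{D}
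H(x,\nabla U)\leq\eps\quad\hbox{in }\{x\in\Omega:\ 0<d(x)<\delta,\ U(x)>c\,d(x)\}.
\end{equation}
\end{defin}

When $U$ is $C^1$ off the target, the decay condition is equivalent to (\ref{decay}). We do not require $\cT\subset\Omega$, and we impose nothing on $\partial\Omega$.

\begin{defin}
A unit vector $\nu$ is a \emph{normal} to $\cT$ at $y\in\cT$ if $\nu\cdot(z-y)\leq o(|z-y|)$ for $z\in\cT$, $z\to y$. We call $y$ an \emph{(outward) corner} of $\cT$ if some normal $\nu$ at $y$ fails to satisfy
\begin{equation}\label{flat}
d(z)\leq\big(\nu\cdot(z-y)\big)^++o(|z-y|)\qquad\hbox{as }z\to y\hbox{ in }\R^n .
\end{equation}
\end{defin}

Suppose that near $y$ the target contains a set $\{\psi\leq0\}$, with $\psi\in C^1$, $\psi(y)=0$ and $\nabla\psi(y)\neq0$. Then the only possible normal at $y$ is $\nabla\psi(y)/|\nabla\psi(y)|$, and it satisfies (\ref{flat}). Therefore closures of $C^1$ domains, closed sets that are unions of closed balls of positive radii, and complements of open convex sets have no corners. No uniformity in $y$ is required. An isolated point of $\cT$ is a corner.

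\begin{rem}\label{gap}
In \cite[Theorem 4.3]{so} one assumes that $\cT\subset\Omega$, that $U$ is an (AE)-Lyapunov function and a $C^1$-supersolution satisfying (\ref{decay}), and that $U$ extends continuously to $\partial\Omega$ with a constant value $M$, while $U<M$ in $\Omega$. The proof applies a nearly optimal control for one point to a nearby point. At the end of the perturbed trajectory it uses (\ref{decay}) and the estimate $T\leq U/H(x,\nabla U)$. That endpoint is close to $\cT$, but it need not lie in $\{H(x,\nabla U)\geq\eps\}$. Theorem \ref{counter} shows that this gap cannot be filled.
\end{rem}

\begin{exa}
Let $x=(x_h,x_v)\in\R^{n-1}\times\R$ and $\cT=\{x_v\leq0\}$. Consider (\ref{sigma}) with
$$\sigma(x)=\begin{pmatrix}\sigma_0(x)&0\\0&g(x_h)\end{pmatrix},$$
where the matrix $\sigma_0$ and the scalar $g$ are bounded and $C^1$. For $U=x_v^+$ we have $H(x,\nabla U)=|g(x_h)|$ off the target, and (\ref{hd}) moves only $x_v$. So $U=d$ is an (AE)-Lyapunov function. Its singular set is the cylinder over $\{g=0\}$, which can be any closed set, and Petrov's condition fails at the base of this cylinder. Nevertheless Theorem \ref{main} shows that $\cR\setminus\cT$ is open and that $T$ is locally Lipschitz in all of it.
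\end{exa}

\section{Supersolutions along arbitrary trajectories}

A supersolution decreases at a definite rate along suitable solutions of (\ref{hd}). If it is nonnegative, this limits how fast it can decrease along any other trajectory.

\begin{prop}\label{cone}
Let $U\geq0$ be a supersolution of (AE) in $D$, and let $\cB(x_o,R)\subset D$, $R>0$. Then
\begin{equation}\label{eqcone}
U(y)\geq\Big(1-\frac tR\Big)U(x_o)\qquad\hbox{for }y\in\cB(x_o,t),\ 0\leq t\leq R .
\end{equation}
\end{prop}

\begin{proof}[Proof in case (S1)]
We first show, following \cite[Proposition 4.2]{so}, that $\cB(y,r)\subset D$ implies $rV(y)\leq U(y)$. We may assume $V(y)>0$. Take a solution $y_t$ of (\ref{hd}) from $y$ along which $V$ is nondecreasing, defined on $[0,\tau)$ with $\tau\leq r$, and maximal with these properties. By (\ref{env}) it is a trajectory of (\ref{sys}). It therefore stays in the compact set $\cB(y,r)$ and has a limit $y_\tau$, at which $V\geq V(y)>0$. By (S1) and maximality, $\tau=r$. Since $\frac d{dt}U(y_t)=-V(y_t)$, we get $0\leq U(y_r)\leq U(y)-rV(y)$.

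Now let $x_t$ be any trajectory from $x_o$. As $\cB(x_t,R-t)\subset D$, we have
$$\frac d{dt}U(x_t)\geq-V(x_t)\geq-\frac{U(x_t)}{R-t}\qquad\hbox{for a.e. }t<R .$$
Thus $U(x_t)/(R-t)$ is nondecreasing, which gives (\ref{eqcone}).
\end{proof}

\begin{proof}[Proof in case (S2)]
Put $M=U(x_o)$ and suppose that (\ref{eqcone}) fails for some $\hat y\in\cB(x_o,\hat t)$. Then $M>0$. Let $\Phi(s)=Ms/R+\kappa s(R-s)$, with $\kappa>0$ so small that $\Phi'>0$ on $[0,R]$ and
$$M':=U(\hat y)+\Phi(\hat t)<M .$$
Choose $\rho>0$ such that $\cB(x,R)\subset D$ and $U(x)>M'$ whenever $|x-x_o|\leq\rho$. Set $g(x)=R|x-x_o|^2/\rho^2$. We minimize
$$U(y)+\Phi(t+g(x))$$
over the compact set of triples $(y,t,x)$ with $t\geq0$, $t+g(x)\leq R$ and $x\in\cB(y,t)$. Note that $y\in\cB(x,R)\subset D$ for such triples. The minimum is at most $M'$, as $(\hat y,\hat t,x_o)$ shows. Let $(\bar y,\bar t,\bar x)$ be a minimizer and $v=\bar t+g(\bar x)$. Then $v<R$, because $U\geq0$ and $\Phi(R)=M$. Also $\bar t>0$, because otherwise $\bar y=\bar x$ and $U(\bar y)>M'$.

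Let $y_s$, with control $a_s$, join $\bar y$ to $\bar x$ in time $\bar t$. As $\Phi$ is increasing, it minimizes $t+g(y_t)$ among trajectories from $\bar y$. Let $p_s$ be the adjoint arc given by (P1). By (\ref{env}), $(y_s,p_s)$ is a $C^1$ solution of $\dot y=-H_p$, $\dot p=H_x$, with $H=1$. Write
$$p=p_0,\qquad\beta=H_p(\bar y,p),\qquad\gamma=H_x(\bar y,p),\qquad\hbox{so that }\ p\cdot\beta=1 .$$
Extend the trajectory and the adjoint arc to small $s<0$ using a constant control $a$ with $-f(\bar y,a)\cdot p=1$. For a constant control, $f(y_s,a)\cdot p_s$ is constant. Hence, by (\ref{env}) again, $(y_s,p_s)$ is $C^1$ near $s=0$, its derivative at $0$ is $(-\beta,\gamma)$, and $p_s\cdot\dot y_s=-1$.

Let $G_s(z)$ be the value of $g$ at time $\bar t$ on the trajectory that has this extended control and passes through $z$ at time $s$. Then $G_s(y_s)=g(\bar x)$ and $\nabla G_s(y_s)=p_s$. Since $D_xf$ is locally Lipschitz, $\nabla G_s$ is Lipschitz near $\bar y$, uniformly in $s$. So for small $s$ and $h$,
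$$\bar t-s+G_s(\bar y+h)\leq v+e(s)+p_s\cdot h+C|\bar y+h-y_s|^2,\qquad e(s)=-s+p_s\cdot(\bar y-y_s).$$
Here $e(0)=0$ and $e'(s)=\dot p_s\cdot(\bar y-y_s)=s\,\gamma\cdot\beta+o(s)$. With the choice $s=-p\cdot h$, the right hand side becomes $v+p\cdot h+q(h)+o(|h|^2)$, where
$$q(h)=-(p\cdot h)(\gamma\cdot h)+\tfrac12(p\cdot h)^2\,\gamma\cdot\beta+C|h-(p\cdot h)\beta|^2 .$$
Observe that $2q(\beta)=-\gamma\cdot\beta$.

Fix $\eta>0$ and define $w(\bar y+h)=v+p\cdot h+q(h)+\eta|h|^2$. We have shown that each $y$ near $\bar y$ belongs to an admissible triple with $t+g(x)\leq w(y)<R$. By minimality, $U-\varphi$ has a local minimum at $\bar y$, where $\varphi=-\Phi(w)$. Now $H(y,\nabla\varphi)=\Phi'(w)H(y,\nabla w)>0$ near $\bar y$, and $H_p(\bar y,\nabla\varphi(\bar y))=-\beta$. Therefore (\ref{ae}) for $\varphi$ at $\bar y$ reads
$$0\leq\Phi''(v)+\Phi'(v)\big(\gamma\cdot\beta+2q(\beta)+2\eta|\beta|^2\big)=-2\kappa+2\eta\,\Phi'(v)|\beta|^2 .$$
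This is false for small $\eta$.
\end{proof}

\begin{cor}\label{ratio}
Let $U$ be an (AE)-Lyapunov function in $\R^n$ and let $x\in\cR\setminus\cT$. Then
$$U(y)\geq\Big(1-\frac t{T(x)}\Big)U(x)\qquad\hbox{for }y\in\cB(x,t),\ 0\leq t<T(x).$$
In particular $U/T$ is nondecreasing along optimal trajectories.
\end{cor}
\begin{proof}
Apply Proposition \ref{cone} in $D=\R^n\setminus\cT$ and let $R$ increase to $T(x)$.
\end{proof}

\section{Lyapunov functions and regularity of the minimum time function}

We begin with a local form of Corollary \ref{ratio}, in which the constant is uniform with respect to the initial point.

\begin{prop}\label{hopf}
Let $x_o\in\cR\setminus\cT$, $T_o=T(x_o)$ and $\Pi=\Pi(x_o)$. Let $U$ be an (AE)-Lyapunov function in an open set $\Omega\supset\Pi$. Then there are $\rho,k>0$, $0<\tau<\min\{1,T_o\}$ and an open ball $N$ centered at $x_o$ with the following properties. The set $\{\dist(\cdot,\Pi)\leq3\rho\}$ lies in $\Omega$, and every trajectory $x_t$ from a point $x\in N$ satisfies
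\begin{equation}\label{eqhopf}
U(x_t)\geq k\big(\min\{T(x),T_o+\tau\}-t\big)\qquad\hbox{if }|t-T_o|\leq\tau\hbox{ and }\dist(x_t,\Pi)\leq\rho .
\end{equation}
\end{prop}
\begin{proof}
Choose $\rho$ with the first property. Let $M_f$ bound the speed of all trajectories from the unit ball around $x_o$ up to time $T_o+1$, and choose $\tau<\min\{1,T_o\}$ with $2\tau M_f\leq\rho$. There are $\mu>0$ and a ball $N$ around $x_o$, of radius at most one, such that
$$U(y)\geq\mu\qquad\hbox{if }x\in N,\quad y\in\cB(x,T_o-\tau),\quad\dist(y,\Pi)\leq2\rho .$$
Otherwise compactness would give a zero of $U$, that is a point of $\cT$, in $\cB(x_o,T_o-\tau)$.

Let $x_t$ and $t$ be as in (\ref{eqhopf}). We may assume that the right hand side is positive, and we pick $\theta$ with $t<\theta<\min\{T(x),T_o+\tau\}$. Put $y=x_{T_o-\tau}$ and $R=\theta-(T_o-\tau)\leq2\tau$. Then $\dist(y,\Pi)\leq2\rho$. The set $\cB(y,R)$ lies within $3\rho$ of $\Pi$, and it misses $\cT$ because $\theta<T(x)$. Proposition \ref{cone} gives
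$$U(x_t)\geq\frac{\theta-t}R\,U(y)\geq\frac\mu{2\tau}(\theta-t).$$
Letting $\theta$ increase, we obtain (\ref{eqhopf}) with $k=\mu/(2\tau)$.
\end{proof}

We also need the familiar fact that subgradients of $T$ are transported along optimal trajectories, see for instance \cite{cs}.

\begin{lem}\label{transport}
Let $x_t$ be an optimal trajectory from $x\in\cR$, and let $p_t$ be an adjoint arc with $p_0\in D^-T(x)$. Then $p_t\in D^-T(x_t)$ and $H(x_t,p_t)\leq1$ for $0\leq t\leq T(x)$.
\end{lem}
\begin{proof}
The flow $\Psi$ of the optimal control from time $0$ to time $t$ is a $C^1$ diffeomorphism near $x$, and $p_0={}^tD\Psi(x)p_t$. For $z$ near $x_t$,
$$T(z)\geq T(\Psi^{-1}z)-t\geq T(x_t)+p_t\cdot(z-x_t)+o(|z-x_t|).$$
Since $T\leq T(x_t)+h$ on $\cB(x_t,h)$, it follows that $f(x_t,a)\cdot p_t\leq1$ for all $a\in A$.
\end{proof}

We can now prove the main result. No assumption is made on the position of $x_o$ with respect to $\Omega$ or $\cH$.

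\begin{thm}\label{main}
Let $\cT$ be closed and $x_o\in\cR\setminus\cT$. Let $U$ be an (AE)-Lyapunov function in an open set $\Omega\supset\Pi(x_o)$.
\begin{itemize}
\item[(i)] $T$ is finite and continuous near $x_o$. If $U\leq\omega(d)$ in $\Omega$, with $\omega$ nondecreasing, then there is $C>0$ such that
$$|T(x^1)-T(x^2)|\leq C\,\omega(C|x^1-x^2|)\qquad\hbox{for }x^1,x^2\hbox{ near }x_o .$$
\item[(ii)] If $U$ satisfies the decay condition and $\cT$ has no corners in $\Omega$, then $T$ is Lipschitz continuous near $x_o$.
\end{itemize}
\end{thm}
\begin{proof}
We use the notation of Proposition \ref{hopf}. By Gronwall's inequality there is $\Lambda$ such that, for initial points in $N$ and $t\leq T_o+1$, two trajectories with the same control satisfy $|x^1_t-x^2_t|\leq\Lambda|x^1_0-x^2_0|$, and adjoint arcs satisfy $|p_0|\leq\Lambda|p_t|$.

(i) Apply an optimal control for $x_o$ to a point $x$ close to $x_o$. By (\ref{eqhopf}) with $t=T_o$,
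$$k\big(\min\{T(x),T_o+\tau\}-T_o\big)\leq U(x_{T_o})\to0\qquad\hbox{as }x\to x_o .$$
Since $T$ is lower semicontinuous, it is continuous at $x_o$. As $\cB$ has closed graph, we can then shrink $N$ so that $\Lambda\operatorname{diam}N\leq\rho/2$ and
\begin{equation}\label{shrink}
|T(x)-T_o|<\tau,\qquad\Pi(x)\subset\{\dist(\cdot,\Pi)\leq\rho/2\}\qquad\hbox{for all }x\in N .
\end{equation}
Let $\omega_0(r)=\max\{U(y):\dist(y,\Pi)\leq\rho,\ d(y)\leq r\}$, which tends to $0$ with $r$. Given $x^1,x^2\in N$, apply an optimal control for $x^2$ to $x^1$ and take $t=T(x^2)$. The point $x^1_t$ lies within $\Lambda|x^1-x^2|\leq\rho/2$ of $\Pi(x^2)$. So (\ref{eqhopf}) gives
$$k\big(T(x^1)-T(x^2)\big)\leq U(x^1_t)\leq\omega_0(\Lambda|x^1-x^2|).$$
Exchanging the two points proves (i).

(ii) Let $c,\delta$ correspond to $\eps=k/2$ in the decay condition, and let $O$ be the open set in (\ref{D}). Let $x_t$ be an optimal trajectory from $x\in N$, ending at $y\in\cT\cap\Omega$. By (\ref{eqhopf}) and (\ref{shrink}),
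\begin{equation}\label{lin}
U(x_t)\geq k\,(T(x)-t)\qquad\hbox{for }t<T(x)\hbox{ close to }T(x).
\end{equation}
Suppose that $x_t\in O$ on some interval $[t_0,T(x))$. Then (P2) and $U(y)=0$ give $U(x_t)\leq\frac k2(T(x)-t)$ there, which contradicts (\ref{lin}). Hence there are times $t_j<T(x)$, $t_j\to T(x)$, with $U(x_{t_j})\leq c\,d(x_{t_j})$. Setting $s_j=T(x)-t_j$, we obtain from (\ref{lin}) the transversality estimate
\begin{equation}\label{transv}
d(x_{t_j})\geq\frac kc\,s_j .
\end{equation}

Now let $p\in D^-T(x)$, let $p_t$ be the adjoint arc with $p_0=p$, and put $q=p_{T(x)}$. By Lemma \ref{transport},
\begin{equation}\label{subq}
T(z)\geq q\cdot(z-y)+o(|z-y|)\qquad\hbox{as }z\to y .
\end{equation}
Assume $q\neq0$. Taking $z\in\cT$ in (\ref{subq}) shows that $q/|q|$ is a normal at $y$. Taking $z=x_{t_j}$, and using $|x_{t_j}-y|=O(s_j)$, shows that $q\cdot(x_{t_j}-y)\leq s_j+o(s_j)$. Since $y$ is not a corner, (\ref{flat}) yields
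$$|q|\,d(x_{t_j})\leq s_j+o(s_j).$$
Comparing with (\ref{transv}) we find $|q|\leq c/k$, which also holds if $q=0$. Thus $|p|\leq\Lambda c/k$. This bound does not depend on $x\in N$, and (P3) concludes the proof.
\end{proof}

\begin{cor}\label{global}
Let $U$ be an (AE)-Lyapunov function in a neighborhood of the closed target $\cT$. Then $\cR\setminus\cT$ is open and $T$ is continuous there. If $U$ satisfies the decay condition, then $T$ is Lipschitz near each $x_o\in\cR\setminus\cT$ such that $\Pi(x_o)$ misses the closure of the set of corners. In particular, if in addition $\cT$ has no corners, then $T$ is locally Lipschitz in all of $\cR\setminus\cT$.
\end{cor}
\begin{proof}
Apply Theorem \ref{main}, removing the closure of the set of corners from $\Omega$ for part (ii).
\end{proof}

Under the hypotheses recalled in Remark \ref{gap} one has $\Omega\setminus(\cT\cup\cH)\subset\cR\setminus\cT$, by \cite[Proposition 4.2]{so}. So for targets without corners, Corollary \ref{global} proves the conclusion of \cite[Theorem 4.3]{so} and extends it to every controllable point outside the target.

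For smooth targets the hypothesis of Theorem \ref{main}(ii) is also necessary. The first half of the next proof is the known fact that tangential arrival destroys Lipschitz continuity, compare \cite{cmn,acs}.

\begin{prop}\label{converse}
Let $\cT$ be the closure of an open set with $C^2$ boundary, and let $x_o\in\cR\setminus\cT$. Then $T$ is Lipschitz near $x_o$ if and only if some neighborhood of $\Pi(x_o)$ carries an (AE)-Lyapunov function satisfying the decay condition.
\end{prop}
\begin{proof}
Only necessity remains to be shown. Let $\psi$ be the signed distance from $\partial\cT$, negative in the interior of $\cT$. Suppose that $H(y,\nabla\psi(y))=0$ for some $y\in\Pi(x_o)$. Let $\Psi$ be the flow, up to time $T_o=T(x_o)$, of an optimal control steering $x_o$ to $y$. For small $h>0$ put $x^h=\Psi^{-1}(y-h\nabla\psi(y))$, so that $|x^h-x_o|=O(h)$. Fix any $K>0$. During $[T_o-Kh,T_o]$ the trajectory $x^h_t$ with this control stays within $O(h)$ of $y$, and thus $|\frac d{dt}\psi(x^h_t)|\leq H(x^h_t,\nabla\psi(x^h_t))=o(1)$. Hence $\psi(x^h_{T_o-Kh})=-h+o(h)<0$, and $T(x^h)\leq T_o-Kh$ for small $h$. As $K$ is arbitrary, $T$ is not Lipschitz near $x_o$.

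If $T$ is Lipschitz near $x_o$, then $H(x,\nabla\psi)$ is therefore bounded below by a positive constant in a small neighborhood $\Omega$ of the compact set $\Pi(x_o)$. For $U=1-e^{-Kd}$, the left hand side of (\ref{ae}) in $\Omega\setminus\cT$ equals
$$Ke^{-K\psi}\Big(KH(x,\nabla\psi)^2-\nabla\big(H(x,\nabla\psi)\big)\cdot H_p(x,\nabla\psi)\Big),$$
which is positive for large $K$. Since $U\leq Kd$, the decay condition holds.
\end{proof}

\section{Point targets}

In this section the system has the form (\ref{sigma}) with smooth $\sigma$, and $\cT=\{0\}$. The target is a corner, so Theorem \ref{main}(ii) does not apply. We show that its conclusion survives under homogeneity and fails in general.

\subsection{Homogeneous vector fields.}

Consider dilations $\delta_\lambda x=(\lambda^{r_1}x_1,\dots,\lambda^{r_n}x_n)$ with positive integer weights $r_i$, and suppose that
\begin{equation}\label{hom}
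\sigma(\delta_\lambda x)=\lambda^{-1}\delta_\lambda\sigma(x)\qquad\hbox{for all }\lambda>0 .
\end{equation}
The $i$-th row of $\sigma$ is then polynomial in the variables of weight less than $r_i$, so the assumptions of Section 2 hold. If the columns of $\sigma$ satisfy H\"ormander's bracket condition, then $T$ is finite and continuous, and $T(\delta_\lambda x)=\lambda T(x)$. A trajectory is called \emph{singular} if it has a nonzero adjoint arc $\xi_t$ with ${}^t\sigma(x_t)\xi_t\equiv0$.

\begin{thm}\label{homog}
Let $\sigma$ be smooth and satisfy (\ref{hom}) and H\"ormander's condition. Suppose that $U$ is an (AE)-Lyapunov function in $\R^n$ for $\cT=\{0\}$, of class $C^1$ in $\R^n\setminus\{0\}$, with $U(\delta_\lambda x)=\lambda U(x)$. Then no optimal trajectory from a point $x\neq0$ is singular, and $T$ is locally Lipschitz in $\R^n\setminus\{0\}$.
\end{thm}

The proof uses the monotone quantity $U/T$ in a blow-up argument. Its last two steps rely on standard devices of sub-Riemannian geometry: a $C^1$ support function produces a normal extremal \cite{rt}, and short normal extremals are calibrated \cite{abb}.

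\begin{proof}
\emph{Step 1: reduction.} The state and adjoint equations are linear in the control. Hence, if the initial data converge and the controls converge weakly$^*$, then trajectories and adjoint arcs converge uniformly. Limits of optimal trajectories are optimal, as $T$ is continuous.

If $T$ is not Lipschitz near $x_o\neq0$, then (P3) gives $x^j\to x_o$ and $p^j\in D^-T(x^j)$ with $|p^j|\to\infty$. By Lemma \ref{transport}, along an optimal trajectory from $x^j$ the adjoint arc starting at $p^j/|p^j|$ satisfies $H\leq1/|p^j|$. A subsequence converges to a singular optimal trajectory from $x_o$. It is thus enough to exclude such trajectories.

\emph{Step 2: blow-up.} Suppose that $\bar x_t$, $t\in[0,T_o]$, is singular and optimal, with adjoint arc $\bar\xi_t$. The function $U/T$ is bounded, being invariant under dilations and continuous on the compact set $\{T=1\}$. By Corollary \ref{ratio} it has a limit $k\in(0,\infty)$ along $\bar x_t$ as $t\to T_o$. For small $\lambda$, the curve $\delta_{1/\lambda}\bar x_{T_o-\lambda(1-t)}$, $t\in[0,1]$, is a singular optimal trajectory, with adjoint arc $\delta_\lambda\bar\xi_{T_o-\lambda(1-t)}$. We normalize this arc at $t=0$ and let $\lambda\to0$ along a subsequence. We obtain a trajectory $x_t$, with control $a_t$ and a nonzero adjoint arc $\xi_t$, such that
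$$T(x_t)=1-t,\qquad U(x_t)=k(1-t),\qquad{}^t\sigma(x_t)\xi_t=0\qquad\hbox{for }t\in[0,1].$$

\emph{Step 3: upper supports.} Fix $\theta\in(0,1)$, put $h=(1-\theta)/2$, and let $\Psi$ be the flow of the control $a$ from time $\theta$ to time $\theta+h$. For $z$ near $x_\theta$ we have $T(z)>h$ and $U(z)>U(\Psi z)$. Corollary \ref{ratio}, applied to $\Psi z\in\cB(z,h)$, can then be written as
$$T(z)\leq\phi_\theta(z):=\frac{h\,U(z)}{U(z)-U(\Psi z)} .$$
The function $\phi_\theta$ is $C^1$ near $x_\theta$, and $\phi_\theta(x_\theta)=2h=T(x_\theta)$.

\emph{Step 4: two normal lifts.} Any trajectory $z_t$ from $x_0$ satisfies $1\leq t+T(z_t)\leq t+\phi_\theta(z_t)$ when $z_t$ is near $x_\theta$. Equality holds for our trajectory at $t=\theta$. By (P1), $|a_t|=1$ a.e.\ on $[0,\theta]$, and some adjoint arc satisfies
\begin{equation}\label{normal}
a_t=-{}^t\sigma(x_t)p_t
\end{equation}
a.e.\ on $[0,\theta]$. The initial values of the adjoint arcs with this property form a nonempty affine subspace of $\R^n$, which decreases as $\theta$ increases. These subspaces are eventually constant, so some adjoint arc $p_t$ satisfies (\ref{normal}) a.e.\ on $[0,1]$. So does $p_t+\xi_t$. By (\ref{env}), both lifts of $x_t$ solve $\dot x=-H_p$, $\dot p=H_x$ on $[0,1]$, with $H=1$.

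\emph{Step 5: lower supports.} The Hamiltonian is smooth near $(0,p_1)$, and $H_p(0,p_1)\cdot p_1=1$. The method of characteristics gives a smooth solution $W$ of $H(x,\nabla W)=1$ near $0$, with $W=0$ on $\{p_1\cdot x=0\}$ and $\nabla W(0)=p_1$. Its characteristic through the origin is $(x_t,p_t)$. Hence $W(x_\theta)=1-\theta$ and $\nabla W(x_\theta)=p_\theta$ for $\theta$ near $1$. Optimal trajectories from points near $0$ remain in the domain of $W$, and integrating along them gives $W\leq T$ near $0$.

For $\theta$ near $1$ we thus have $W\leq T\leq\phi_\theta$ near $x_\theta$, with equality at $x_\theta$. Therefore $p_\theta=\nabla\phi_\theta(x_\theta)$. The same argument for the second lift gives $p_\theta+\xi_\theta=\nabla\phi_\theta(x_\theta)$. So $\xi_\theta=0$, a contradiction.
\end{proof}

\begin{rem}
The H\"ormander and Grushin systems of \cite[Section 5]{so} satisfy (\ref{hom}) with weights $(1,\dots,1,2)$. It is shown there that the gauge $(|x_h|^4+4x_v^2)^{1/4}$ is a classical solution of (AE). Theorem \ref{homog} therefore confirms the Lipschitz regularity claimed in \cite{so} for these systems on $\{x_h\neq0\}$, and extends it to the singular axis minus the origin. For these two systems of step two, compare also \cite{al}.
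\end{rem}

\subsection{A smooth counterexample.}

We write $x=(x_h,x_v)\in\R^2\times\R$, $x_h=(x_1,x_2)$ and $r=|x_h|$. Given $P=P(x_h)$, consider (\ref{sigma}) with
\begin{equation}\label{cr}
\sigma(x)=\begin{pmatrix}1&0\\0&1\\-\partial_2P&\partial_1P\end{pmatrix}.
\end{equation}
The bracket of the two columns is $(0,0,\Delta P)$, and $P=r^2/2$ gives the Heisenberg system. We perturb a radial $P$ inside a thin cusp, so that $\Delta P$ vanishes on a ray while a gauge-like function remains a supersolution.

\begin{thm}\label{counter}
There are $P\in C^\infty_c(\R^2)$, a bounded open set $\Omega\ni0$, a constant $M>0$ and $U\in C(\overline\Omega)\cap C^\infty(\Omega\setminus\{0\})$ with the following properties for the system (\ref{cr}) and $\cT=\{0\}$.
\begin{itemize}
\item[(i)] $U(0)=0$, $0<U<M$ in $\Omega\setminus\{0\}$, and $U=M$ on $\partial\Omega$.
\item[(ii)] In $\Omega\setminus\{0\}$ the singular set is $\{x_h=0\}$. Off this set (\ref{ae}) holds classically. On it, $H(x,\nabla U(x))$ is differentiable with zero gradient.
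\item[(iii)] The decay condition (\ref{decay}) holds.
\item[(iv)] For each small $b>0$ there is $c_b>0$ such that, for small $|z|$,
$$T(b,0,z)\geq T(b,0,0)+c_b|z|^{2/3}.$$
\end{itemize}
Thus all hypotheses of \cite[Theorem 4.3]{so} hold, but $T$ is not Lipschitz near the points $(b,0,0)\in\Omega\setminus(\cT\cup\cH)$.
\end{thm}
\begin{proof}
\emph{The vector fields.} Fix an even $\chi\in C_c^\infty(-1,1)$ with $0\leq\chi\leq1$ and $\chi=1$ near $0$. Let
$$\psi(x_h)=\frac{1-x_1}{2x_1^2}\,x_2^2\,\chi\Big(\frac{x_2}{x_1^4}\Big)\quad\hbox{if }x_1>0,\qquad\psi(x_h)=0\quad\hbox{if }x_1\leq0,$$
and put $\varrho=r-\psi$, $\lambda=|\nabla\varrho|$. The function $\psi$ is smooth off the origin and is supported in $\{x_1\geq0,\ |x_2|\leq x_1^4\}$. For $x_1>0$ it equals $(1-x_1)x_1^6$ times a fixed $C_c^\infty$ function of $x_2/x_1^4$. Hence $\partial_1^i\partial_2^j\psi=O(r^{6-i-4j})$ as $r\to0$. From
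$$\lambda^2=1-\frac2r\,(x_1\partial_1\psi+x_2\partial_2\psi)+|\nabla\psi|^2$$
we get $\lambda^2=1+O(r^4)$ and $\nabla(\lambda^2)=O(1)$. So there are $r_0\in(0,1)$ and $K>0$ such that
\begin{equation}\label{lam}
r/2\leq\varrho\leq r,\qquad1/2\leq\lambda\leq2,\qquad|\nabla\lambda|\leq K\lambda^2\qquad\hbox{for }0<r<r_0 .
\end{equation}
Set $P=e^{-1/\varrho}$ and $P(0)=0$. Each derivative of $\varrho$ grows at most like a power of $1/r$, so $P$ is smooth in $\{r<r_0\}$ and flat at $0$. After multiplying by a radial cutoff and decreasing $r_0$, we may assume that $P\in C_c^\infty(\R^2)$, with the same formula for $r<r_0$. Note that $P$ is even in $x_2$. For $0<r<r_0$,
$$\Delta P=\frac P{\varrho^2}\Big(\Big(\frac1{\varrho^2}-\frac2\varrho\Big)\lambda^2+\Delta\varrho\Big).$$
On the positive $x_1$-axis, $\varrho=x_1$, $\lambda=1$ and $\Delta\varrho=1/x_1-(1-x_1)/x_1^2$. Therefore
\begin{equation}\label{harm}
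\Delta P(x_1,0)=0\qquad\hbox{for }0\leq x_1<r_0 .
\end{equation}

\emph{The function $U$ and proof of (i).} For $x\neq0$ with $r<r_0$, write $(P,x_v)=S(\cos\theta,\sin\theta)$ with $S>0$ and $|\theta|\leq\pi/2$. Put
$$R=\frac{2S}{1+\cos\theta}=\frac{2S^2}{S+P},\qquad R(0)=0 .$$
Then $R$ is smooth off the origin and $P\leq S\leq R\leq2S$. Choose $W_0\in(0,r_0/4)$ with
\begin{equation}\label{W0}
3W_0+(6+2K)W_0^2\leq3/4,
\end{equation}
and define
$$\Omega=\{r<r_0,\ R<e^{-1/W_0}\},\qquad W=-\frac1{\log R},\qquad U=1-e^{-KW},$$
with $W(0)=0$. Since $r/2\leq\varrho\leq W<W_0$ in $\Omega$, the set $\overline\Omega$ is a compact subset of $\{r<r_0\}$ and $W=W_0$ on $\partial\Omega$. This gives (i), with $M=1-e^{-KW_0}$.

\emph{Proof of (ii).} For a function $F(P,x_v)$, with gradient $DF=(F_P,F_v)$ in these two variables, we have
$${}^t\sigma\nabla F=F_P\nabla P+F_v\nabla^\perp P,\qquad\nabla^\perp P=(-\partial_2P,\partial_1P),$$
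and thus $H(x,\nabla F)=|\nabla P||DF|$. Also $\dot P=\nabla P\cdot a$ and $\dot x_v=\nabla^\perp P\cdot a$ along trajectories. So under (\ref{hd}) the point $(P,x_v)$ follows the steepest descent lines of $\log R$ in the half plane. In the conformal coordinates $(\log S,\theta)$, the gradient of $\log R$ is $(1,\tan\frac\theta2)$. Using $\tau=1/W=-\log R$ as an increasing parameter along (\ref{hd}), we obtain
\begin{equation}\label{flow}
|D\log R|=\frac1{S\cos\frac\theta2},\qquad\frac{d\theta}{d\tau}=-\frac12\sin\theta,\qquad\frac{dW}{d\tau}=-W^2 .
\end{equation}
Let $V=H(x,\nabla U)$. Near a point $(0,x_v)\neq0$ we have $V=O(|\nabla P|)=o(r)$, which proves the assertions on the axis.

Off the axis, $|\theta|<\pi/2$ and $|\nabla P|=\lambda P/\varrho^2$. Introduce
$$\ell=\frac1\varrho-\frac1W=\log\frac RP=-\log\cos\theta-2\log\cos\frac\theta2\geq0,\qquad\mu=\frac{\cos\theta}{\cos\frac\theta2}.$$
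Then $W/\varrho=1+W\ell$, and
\begin{equation}\label{V}
H(x,\nabla W)=W^2|\nabla P||D\log R|=\lambda(1+W\ell)^2\mu,\qquad V=Ke^{-KW}\lambda(1+W\ell)^2\mu>0 .
\end{equation}
Let $Q=\sin^2\theta/(2\cos\theta)$ and $E=(1-\cos\theta)/2$. Then $0\leq E\leq Q/2$ and $1/\cos\theta\leq1+2Q$. Since $\cos^2\frac\theta2\geq\sqrt{\cos\theta}$, we also have $\ell\leq-\frac32\log\cos\theta\leq3Q$. By (\ref{flow}),
$$\frac{d\ell}{d\tau}=-Q-E\geq-\frac32Q,\qquad\frac{d\log\mu}{d\tau}=Q-\frac E2\geq\frac34Q,$$
and consequently
$$\frac d{d\tau}\,2\log(1+W\ell)=\frac{2(-W^2\ell+W\,d\ell/d\tau)}{1+W\ell}\geq-(6W^2+3W)Q .$$
Along (\ref{hd}) we have $|\dot x_h|=1$ and $d\tau/dt=H(x,\nabla W)/W^2\geq\lambda\cos\theta/W^2$. So (\ref{lam}) gives
$$\Big|\frac{d\log\lambda}{d\tau}\Big|\leq\frac{KW^2}{\cos\theta}\leq KW^2(1+2Q).$$
Finally $\frac d{d\tau}(-KW)=KW^2$. Adding these contributions and using (\ref{W0}),
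$$\frac{d\log V}{d\tau}\geq Q\Big(\frac34-3W-6W^2-2KW^2\Big)\geq0 .$$
This is (\ref{ae}) at every point of $\Omega$ off the axis.

\emph{Proof of (iii).} By (\ref{V}), $V\leq2K(1+\ell)^2\mu$. The right hand side depends only on $\theta$ and tends to $0$ as $|\theta|\to\pi/2$. So $V\geq\eps$ implies $\ell\leq C_\eps$, and then
$$U\leq KW=K\varrho\,(1+W\ell)\leq K(1+C_\eps)|x| .$$

\emph{Proof of (iv).} Let $0<b<W_0$. At $(b,0,0)$ we have $W=b$, so this point lies in $\Omega\setminus(\cT\cup\cH)$. Since $\partial_2P(x_1,0)=0$, the segment from $(b,0,0)$ to the origin is a trajectory. As $|\dot x_h|\leq1$, it follows that $T(b,0,0)=b\leq T(b,0,z)$.

Consider a trajectory from $(b,0,z)$ to the origin of duration $b+\eta$, with $\eta\geq0$ small. Its projection $\Gamma$ on the $x_h$-plane lies in the ellipse $|x_h|+|x_h-(b,0)|\leq b+\eta$. There $x_2^2\leq C\eta$ and $-\eta/2\leq x_1<r_0$. The smooth function $\Delta P$ is even in $x_2$ and satisfies (\ref{harm}), so in the ellipse
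$$|\Delta P|\leq C(x_2^2+x_1^-)\leq C\eta .$$
Let $F(x_h)=\int_0^{x_2}\partial_1P(x_1,s)\,ds$. Then
$$\partial_1P\,dx_2-\partial_2P\,dx_1=dF-\Big(\int_0^{x_2}\Delta P(x_1,s)\,ds\Big)dx_1 .$$
The integral of the left hand side over $\Gamma$ is $-z$, and $F$ vanishes at both ends of $\Gamma$. Since $\Gamma$ has length at most $b+\eta$, we conclude that $|z|\leq C\eta^{3/2}$. This proves (iv).
\end{proof}

\begin{rem}
The vector fields just constructed do not satisfy H\"ormander's condition on the axis $\{x_h=0\}$. That condition is assumed neither in \cite[Theorem 4.3]{so} nor in Theorem \ref{main}. We leave open whether the conclusion of \cite[Theorem 4.3]{so} holds for a point target and smooth H\"ormander fields without the homogeneity assumptions of Theorem \ref{homog}.
\end{rem}

\end{document}
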